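# Achieving Optimal Round Complexity in Federated Learning with Sparse Local Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sparse personalized federated learning (SPFL), each of $K$ clients trains the part of a global model selected by its own mask. The $\mathcal O(1/\sqrt T)$ guarantee stated for FedSpa needs bounded gradients and bounded dissimilarity, and it gives little weight to parameters that few clients hold. We allow every partial derivative to be weighted by an arbitrary function of its *coverage*, the number of clients holding that parameter. Our method, FedCov, needs only smoothness and bounded variance, and it accepts a plug-in mask search. Under one mild condition on the weights, its round complexity is optimal among randomized algorithms up to a universal constant. The optimal rate shows that different coverage levels interfere with one another. For weights $(K/\text{coverage})^\alpha$ and $S$ clients per round, the participation factor is $\Theta(1+K^{1/(2-\alpha)}/S)$, and linear speedup with a constant independent of $K$ is possible exactly when $\alpha\le1/2$.

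**Index Terms.** Personalized federated learning, sparse training, variance reduction, lower bounds.

## 1 Introduction

Federated learning (FL) [2] trains a model while the data stay on the clients. Clients differ in their data and have small budgets for computation and communication. Huang et al. [1] address both constraints with FedSpa, in which a personal mask extracts a sparse model for each client. Their main theorem states that the average squared gradient norm is $\mathcal O(1/\sqrt T)$ after $T$ rounds. Two questions remain.

*What is the best rate, and which assumptions does it need?* The leading constant in [1] contains a gradient bound and a dissimilarity bound. Neither term shrinks with more participants or more local work. The constant also contains a ratio $p_t$ that involves unknown optimal masks.

*How accurately can the personalized parameters be trained?* If $c$ clients hold a parameter, its partial derivative carries a factor $c/K$. A small Euclidean gradient therefore says little about rarely held parameters [5]. Weighting them more heavily gives a stronger guarantee, and we ask what each choice of weights costs.

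We answer both questions with FedCov and a matching lower bound. FedCov has two features. **(i)** It divides the parameters by coverage into a fast class, updated from sampled clients, and a slow class, updated after a pass over all clients. **(ii)** It transports a gradient estimate between anchor points, whose spacing balances oracle noise against client sampling error. Our contributions are as follows.

- We prove a convergence rate for every coverage weighting and for changing masks, without a gradient bound, a dissimilarity bound or $p_t$.
- We prove a matching lower bound, which allows adaptive client selection and arbitrary local steps.
- In the criterion of [1], we determine how much bounded coverage improves on dense FL.
- We show that two coverage levels, each with participation factor $1+\sqrt K/S$ alone, can require $1+K^{2/3}/S$ together.

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 presents FedCov and the two theorems, Section 5 compares rates, and Section 6 concludes. The theorems are proved in the appendices.

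## 2 Related Works

Below, $N$ is the number of gradient calls per selected client per round, $L$ the smoothness constant, $\sigma^2$ the variance, and $\Delta$ the initial gap.

### 2.1 Federated Learning with Shared and Personal Parameters

Three lines of work are relevant.

Firstly, methods for a single dense model apply to SPFL once the masks are fixed. SCAFFOLD [3] removes the dissimilarity assumption. The best rate we know of under smoothness and bounded variance alone is that of SCAFFOLD-M [4],

$$\frac{L\Delta}{T}\Big(1+\frac{K^{2/3}}S\Big)+\sqrt{\frac{L\Delta\sigma^2}{SNT}}.\tag{1}$$

The same paper obtains $\sqrt K$ in place of $K^{2/3}$ when every sample loss is smooth.

Secondly, partial personalization [7], [8] treats the case in which every coverage is $1$ or $K$.

Thirdly, submodel training allows general coverage. Ding et al. [5] introduce the weights $K/c$, both as a preconditioner and as a criterion, and prove an upper bound under bounded gradients. Zhou et al. [6] analyze changing submodels through their minimum coverage.

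### 2.2 Variance Reduction and Lower Bounds

Our estimator uses the recursive differences of SARAH and SPIDER [9], [10], the nested reference points of [11], and the random refreshes of loopless SVRG and PAGE [12], [13].

Our lower bound builds on the randomized chains of Carmon et al. [14] and the Bernoulli oracle of Arjevani et al. [15]. The closest result is by Peng et al. [16], who prove that $\Omega(K+\sqrt K L\Delta/\epsilon^2)$ exact calls are needed for a sum of $K$ individually smooth functions. Hidden signs, flat gates, and separate scales for a gate and its contribution also appear in their constructions.

### 2.3 Discussion on Coverage-based Rates

We go beyond these works in three ways. **(i)** We treat arbitrary coverage weights. **(ii)** Our bounds match jointly in the weights, $K$, $S$, $N$ and $\sigma$. **(iii)** Our hard chain alternates between two coverage levels, which produces a cost that neither level has alone.

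## 3 Problem Formulation

There are $K\ge2$ clients, and client $k$ has loss $F_k:\mathbb R^d\to\mathbb R$.

**Sparse PFL problem.** For masks $m=(m_1,\dots,m_K)$ with $m_k\in\{0,1\}^d$, the objective is

$$f_m(w)=\frac1K\sum_{k=1}^KF_k(m_k\odot w).$$

Problem (P2) of [1] is to minimize $f_{m^*}$ for given optimal masks $m^*$.

**Coverage-weighted stationarity.** Coordinate $i$ has coverage $c_i=\sum_km_{k,i}$. Fix weights $\omega_1,\dots,\omega_K\ge0$, not all zero, and put $\omega_0=0$. We measure

$$\mathcal E(w,m)=\sum_{i=1}^d\omega_{c_i}\big(\partial_if_m(w)\big)^2.$$

Unit weights give the criterion of [1], and $\omega_c=K/c$ gives that of [5]. Three numbers will determine the complexity:

$$\Lambda=\max_c c\,\omega_c,\qquad h=\max_c\min\big\{c\,\omega_c,\sqrt{\Lambda\omega_c}\big\},\qquad\Xi=\max_c c\,\omega_c^2.$$

**Communication model.** In each round the server selects at most $S\le K$ clients. Each makes at most $N$ stochastic gradient calls, where $N\ge2$, and then replies. A query may depend on all earlier rounds and on that client's own answers in the current round. Selection, queries, stopping and output may all be adaptive and randomized.

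**The masks in the criterion.** We evaluate $\mathcal E$ at the masks in use, so running with $m^*$ gives a guarantee for (P2). Convergence for $m^*$ cannot be expected when training uses arbitrary other masks. For example, give every client exact gradients of

$$F(w)=\sqrt{1+(w_1-1)^2}+\sqrt{1+w_2^2}.$$

Take $m_k^*=(1,0)$, the static surrogate mask $(0,1)$, and the initial point $(2,0)$. All four assumptions of [1] hold, and $p_t=1/4$ under its convention $\tilde w_{k,t}=m_k^*\odot w_t$. Yet FedSpa never moves and $\|\nabla f_{m^*}(w_t)\|^2=1/2$. Thus the theorem of [1] needs a further restriction on the surrogate masks.

## 4 FedCov: An Optimal Solution for SPFL

### 4.1 Global Model Update for FedCov

**Gradient estimates.** A minibatch gradient averages $\lfloor N/2\rfloor$ fresh calls. We use two procedures.

- $\mathrm{Diff}(w,z)$ samples $S$ clients uniformly. Each returns the difference of its masked minibatch gradients at $w$ and $z$, and the server averages the replies.
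- $\mathrm{Sweep}(w)$ collects $\chi$ masked minibatch gradients at $w$ from every client and averages them.

If the server can schedule clients, we set $\chi=1$ and visit them in turn during a sweep. If every round must draw an independent uniform sample, as in [1], we set $\chi=\lceil\ln(2K)\rceil$ and keep the first $\chi$ replies of each client.

**Coverage-adapted update.** Given a parameter $H>0$, put

$$\eta=\frac S{20LH},\quad n=\Big\lceil\frac{\chi K}S\Big\rceil,\quad\beta=K\min\Big\{\chi,\sqrt{\frac{H^3}{\Lambda\Xi}}\Big\},\quad\tau=\Big\lceil\frac\beta S\Big\rceil.$$

Coordinate $i$ is *fast* if $\chi c_i\omega_{c_i}>H$, and *slow* otherwise. Let $P_{\rm f}$ be the diagonal matrix with entries $\omega_{c_i}$ on the fast coordinates and zero elsewhere. Define $P_{\rm s}$ likewise for the slow coordinates. Both refer to the current masks.

> **Algorithm 1 (FedCov).** Start from $(w,m)=(w^0,m^0)$, $z=w$ and $v=\mathrm{Sweep}(w)$. In each of $R$ iterations, draw one of the following moves, with probabilities proportional to $1,\ 1/\tau,\ 1/n,\ 1/n$.
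>
> 1. *Fast step.* Set $w\leftarrow w-\eta P_{\rm f}(v+\mathrm{Diff}(w,z))$.
> 2. *Anchor step.* Add to $v$ the mean of $\tau$ independent copies of $\mathrm{Diff}(w,z)$. Set $z\leftarrow w$.
> 3. *Slow step.* Set $w\leftarrow w-n\eta P_{\rm s}\,\mathrm{Sweep}(w)$. Then set $z\leftarrow w$ and $v\leftarrow\mathrm{Sweep}(w)$.
> 4. *Mask search.* Visit every client and update its mask. Then set $z\leftarrow w$ and $v\leftarrow\mathrm{Sweep}(w)$.
>
> Return $(\hat w,\hat m)=(w^r,m^r)$, the state after $r$ iterations, for uniform $r\in\{0,\dots,R-1\}$.

Outside the search, a selected client receives at most two vectors and sends one, all supported on its mask.

### 4.2 Mask Searching Technique

Move 4 may use any rule, including the prune-and-regrow rule of [1], [17]. Computation inside the rule is not charged to $N$. The rule enters our bound through

$$V=\sum_{r<R}\mathbb E\big[f_{m^{r+1}}(w^r)-f_{m^r}(w^r)\big],$$

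whose terms we assume integrable.

**Static masks** have $V=0$.

**Safeguarded search** keeps a proposed mask only if it does not increase $F_k(m_k\odot w)$. This gives $V\le0$ for every proposal rule. It requires the client to evaluate its loss, which is possible for an empirical loss.

The *search gain* at a state is the expected decrease of $f_m(w)$ if move 4 is applied there.

### 4.3 Theoretical Analysis

We keep two of the four assumptions of [1].

**Assumption 1 (Smoothness).** Every $\nabla F_k$ is $L$-Lipschitz.

**Assumption 2 (Unbiased oracle with bounded variance).** Each call by client $k$ at $w$ uses fresh randomness. It returns a vector supported on $m_k$, with mean $m_k\odot\nabla F_k(m_k\odot w)$ and variance at most $\sigma^2$.

Let $\Delta>0$ bound $f_{m^0}(w^0)-\inf f_m(w)$, where the infimum is over all $w$ and all masks the search can reach.

**Theorem 1 (Convergence of FedCov).** *Let Assumptions 1 and 2 hold, $H\ge\max\{S\Lambda/K,\chi h\}$ and $R\ge n$. FedCov uses at most $82R$ rounds in expectation, and*

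$$\mathbb E\,\mathcal E(\hat w,\hat m)\le\frac{320LH(\Delta+\max\{V,0\})}{SR}+\frac{123\,\Xi\sigma^2}{KNH}.\tag{2}$$

*If $V\le0$ and $H=S\Lambda/K+\chi h+\sqrt{3\Xi\sigma^2SR/(KNL\Delta)}$, then*

$$\mathbb E\,\mathcal E(\hat w,\hat m)=\mathcal O\left(\frac{L\Delta}R\Big(\frac\Lambda K+\frac{\chi h}S\Big)+\sqrt{\frac{\Xi}{K}\cdot\frac{L\Delta\sigma^2}{SNR}}\right),\tag{3}$$

*and the expected search gain at the output is at most $5n\Delta/R$.*

*Remark.* With a safeguarded search, the output is nearly stationary in the weights and nearly stable under the search. Independent sampling costs a logarithm in the term containing $h$ and in the condition $R\ge n$, and nowhere else.

**Theorem 2 (Optimal round complexity).** *There is a universal $c_0>0$ with the following property. Suppose that $\omega_1\le2\max_{c\ge2}\omega_c$ and $0<\epsilon^2\le c_0\sqrt\Xi\,L\Delta/K$. Put*

$$T_\omega=\frac{L\Delta}{\epsilon^2}\left(\frac\Lambda K+\frac hS+\frac{\Xi\sigma^2}{KSN\epsilon^2}\right).\tag{4}$$

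*There are a dimension and fixed, known masks of equal size such that any algorithm achieving $\mathbb E\,\mathcal E\le\epsilon^2$ on all instances with parameters $(L,\sigma,\Delta)$ uses $\Omega(T_\omega)$ expected rounds on one of them. FedCov with scheduled sweeps achieves this accuracy in $\mathcal O(T_\omega)$ expected rounds for all masks. All implicit constants are universal.*

*Remark.* The condition on $\omega_1$ excludes weights dominated by private coordinates, which a client can train without communicating. In $h$, the factor $\Lambda$ may come from a different coverage level than $\omega_c$. This is how the levels interfere.

## 5 Comparison of Rates

We evaluate (3) and (4) for three kinds of weights. Rates are stated for scheduled sweeps and $T$ expected rounds.

| Weights $\omega_c$ | $\Lambda$ | $h$ | $\Xi$ |
|---|---|---|---|
| $\mathbf 1\{c\le\bar c\}$ | $\bar c$ | $\sqrt{\bar c}$ | $\bar c$ |
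| $(K/c)^\alpha$, $0\le\alpha\le1$ | $K$ | $\Theta(K^{1/(2-\alpha)})$ | $K^{\max\{1,2\alpha\}}$ |
| nonzero at one level $c$ | $c\,\omega_c$ | $\sqrt c\,\omega_c$ | $c\,\omega_c^2$ |

In the second row, $h$ maximizes the smaller of $K^\alpha c^{1-\alpha}$ and $K^{(1+\alpha)/2}c^{-\alpha/2}$. These cross at $c=K^{(1-\alpha)/(2-\alpha)}$, and rounding up loses at most a factor $\sqrt2$. The other entries follow directly from the definitions.

**The criterion of FedSpa.** If every coverage is at most $\bar c$, then

$$\mathbb E\|\nabla f_{\hat m}(\hat w)\|^2=\mathcal O\left(\frac{L\Delta}T\Big(\frac{\bar c}K+\frac{\sqrt{\bar c}}S\Big)+\sqrt{\frac{\bar c}K\cdot\frac{L\Delta\sigma^2}{SNT}}\right).$$

This is optimal for $\bar c\ge2$. It improves the participation term of (1) for every $\bar c$, and improves all three terms when $\bar c\ll K$.

**Stronger criteria.** For $\omega_c=(K/c)^\alpha$, the optimal number of rounds is

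$$\Theta\left(\frac{L\Delta}{\epsilon^2}\Big(1+\frac{K^{1/(2-\alpha)}}S\Big)+K^{\max\{0,2\alpha-1\}}\frac{L\Delta\sigma^2}{SN\epsilon^4}\right).$$

The noise term equals that of dense FL exactly when $\alpha\le1/2$. At $\alpha=1/2$ we obtain the rate (1) in a criterion up to $\sqrt K$ times larger than the Euclidean one. In this criterion, no algorithm can improve the exponent $2/3$.

**Interference between levels.** Take $\alpha=1/2$. Keeping the weight of any one level gives $h=\sqrt K$. Keeping the two levels $K$ and $\lceil K^{1/3}\rceil$ gives $h=\Theta(K^{2/3})$. Making two layers stationary together can therefore be polynomially harder than the two separate tasks combined.

## 6 Conclusions

We determined the round complexity of SPFL under coverage-weighted stationarity, and attained it with a method that allows mask search. Optimality is in the worst case over masks and dimension, under Assumptions 1 and 2. Particular masks or a small dissimilarity bound may permit faster rates. We have not settled the case of dominant private weights or the need for the logarithm under independent sampling, and we have not bounded $V$ for a search without a safeguard.

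## Appendix A: Proof of Theorem 1

### A.1 Notations and Facts

Write $f=f_m$ for the current masks, and put

$$\|u\|_m^2=\frac1K\sum_k\|m_k\odot u\|^2=\frac1K\sum_ic_iu_i^2,\qquad s^2=\frac{3\sigma^2}N,\qquad\nu=\frac{\Xi s^2}{KH}.$$

A minibatch gradient has variance at most $s^2$. Write $\|u\|_{\rm f}^2=u^\top P_{\rm f}u$ and $\|u\|_{\rm s}^2=u^\top P_{\rm s}u$. Then $\mathcal E=\mathcal E_{\rm f}+\mathcal E_{\rm s}$, where $\mathcal E_{\rm f}=\|\nabla f(w)\|_{\rm f}^2$ and $\mathcal E_{\rm s}=\|\nabla f(w)\|_{\rm s}^2$. Define

$$e=\|v-\nabla f(z)\|_{\rm f}^2,\qquad D=\|w-z\|_m^2,\qquad Q=\frac{L^2D+2s^2}S.$$

Let $W=\max\{\omega_c:\chi c\,\omega_c>H\}$, with $W=0$ if the set is empty. Our potential is

$$\Phi=f(w)+n\eta e+BD,\qquad B=\frac K{24\tau\eta\Lambda}.$$

**Fact 1 (Descent).** Averaging the smoothness inequalities of the clients gives

$$f(w+u)\le f(w)+\langle\nabla f(w),u\rangle+\frac L2\|u\|_m^2.$$

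**Fact 2 (Estimates).** $\mathrm{Sweep}(w)$ has mean $\nabla f(w)$ and variance at most $s^2/(\chi K)$. $\mathrm{Diff}(w,z)$ has mean $\nabla f(w)-\nabla f(z)$ and variance at most $Q$. Indeed, the exact differences have mean square at most $L^2D$ over the clients, so sampling contributes at most $L^2D/S$. The oracle contributes at most $2s^2/S$.

**Fact 3 (Preconditioners).** Comparing coordinates gives

$$\|P_{\rm f}u\|_m^2\le\frac\Lambda K\|u\|_{\rm f}^2,\qquad\|P_{\rm s}u\|_m^2\le\frac H{\chi K}\|u\|_{\rm s}^2.$$

Both left-hand sides are also at most $(\Xi/K)\|u\|^2$.

**Fact 4 (Ordering).** We have $\sqrt\Xi\le h\le\Lambda$, because $\sqrt c\,\omega_c\le\min\{c\,\omega_c,\sqrt{\Lambda\omega_c}\}\le\Lambda$ for each $c$.

### A.2 Auxiliary Lemmas

**Lemma 1 (Length of a sweep).** *A sweep takes at most $16n$ rounds in expectation.*

*Proof.* A scheduled sweep takes $n$ rounds. Under independent sampling, the number of visits to one client in $8n$ rounds is binomial with mean at least $8\chi$. By the Chernoff bound, it is below $\chi$ with probability at most $\exp(-\chi)\le1/(2K)$. Hence each block of $8n$ rounds independently suffices with probability at least $1/2$. ∎

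**Lemma 2 (Parameters).** *We have $W\le\chi\Xi/H$. If $W>0$, then*

$$\Gamma:=\frac{L\eta^2\Xi}{2K}+\frac{\eta\Xi}{24\tau\Lambda}+\frac{n\eta W}{\tau^2}\quad\text{satisfies}\quad\Gamma Q\le\frac B{2\tau}D+\frac{25}6\eta\nu.$$

*Proof.* Let $\chi c\,\omega_c>H$. Then $\omega_c=c\,\omega_c^2/(c\,\omega_c)\le\chi\Xi/H$. Also $c\,\omega_c>h$, so the definition of $h$ forces $\Lambda\omega_c\le h^2$. Thus

$$W\le\chi\Xi/H,\qquad\chi\Lambda W\le H^2.\tag{5}$$

Suppose $W>0$. Then $H<\chi\Lambda$, and Fact 4 gives $\Xi\le H\Lambda$. It follows that $\beta\ge KH/\Lambda\ge S$, and so $\beta\le S\tau\le2\beta$.

Put $\Gamma_0=S\eta\Xi/(KH)$. The first term of $\Gamma$ equals $\Gamma_0/40$, and the second is at most $\Gamma_0/24$. Since $n\le2\chi K/S$, the third is at most $2\chi KS\eta W/\beta^2$. This is at most $2\Gamma_0$, by the first inequality of (5) when $\beta=\chi K$ and by the second otherwise.

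Therefore $\Gamma\le\frac{25}{12}\Gamma_0$, which gives $2\Gamma s^2/S\le\frac{25}6\eta\nu$. Finally,

$$\frac{\Gamma L^2/S}{B/(2\tau)}\le\frac{100L^2\eta^2\tau^2\Lambda\Xi}{K^2H}\le\frac{\beta^2\Lambda\Xi}{K^2H^3}\le1.\qquad∎$$

### A.3 Key Lemmas

Let $\delta_j$ be the expected change of $\Phi$, given the past and given that move $j$ is drawn.

**Lemma 3 (Fast and anchor steps).**

$$\delta_1+\frac{\delta_2}\tau\le-\frac\eta4\mathcal E_{\rm f}+\frac{3\eta}4e+\frac{25}6\eta\nu.$$

*Proof.* If $W=0$, then $P_{\rm f}=0$ and $w=z$ throughout. Hence $\delta_1=\delta_2=\mathcal E_{\rm f}=0$, and the claim holds. Assume now that $W>0$.

Let $u$ be the displacement in move 1, and let $\bar g=\nabla f(w)+v-\nabla f(z)$. Facts 2 and 3 give

$$\mathbb Eu=-\eta P_{\rm f}\bar g,\qquad\|\mathbb Eu\|_m^2\le\frac{\eta^2\Lambda}K\|\bar g\|_{\rm f}^2,\qquad\mathbb E\|u-\mathbb Eu\|_m^2\le\frac{\eta^2\Xi}KQ.$$

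**Bounding the loss.** We have $\langle\nabla f(w),\mathbb Eu\rangle=-\frac\eta2(\mathcal E_{\rm f}+\|\bar g\|_{\rm f}^2-e)$ and $L\eta\Lambda/K\le1$. By Fact 1,

$$\mathbb Ef(w+u)-f(w)\le-\frac\eta2\mathcal E_{\rm f}+\frac\eta2e+\frac{L\eta^2\Xi}{2K}Q.$$

**Bounding the drift.** Separate the mean of $u$ from its variance, and apply Young's inequality with parameter $1/(2\tau)$. Since $1+2\tau\le3\tau$ and $\|\bar g\|_{\rm f}^2\le2(\mathcal E_{\rm f}+e)$,

$$\mathbb E\|w+u-z\|_m^2-D\le\frac D{2\tau}+\frac{6\tau\eta^2\Lambda}K(\mathcal E_{\rm f}+e)+\frac{\eta^2\Xi}KQ.$$

Move 1 leaves $e$ unchanged.

**Bounding the anchor step.** Move 2 sets $D$ to zero. It adds to $v-\nabla f(z)$ a centered vector of variance at most $Q/\tau$. Hence $\delta_2\le-BD+n\eta WQ/\tau$.

**Putting together.** With the value of $B$, these bounds give

$$\delta_1+\frac{\delta_2}\tau\le-\frac\eta4\mathcal E_{\rm f}+\frac{3\eta}4e-\frac B{2\tau}D+\Gamma Q.$$

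Lemma 2 completes the proof. ∎

**Lemma 4 (Slow step and mask search).** *If $G$ is the search gain at the current state, then*

$$\frac{\delta_3+\delta_4}n\le-\frac\eta2\mathcal E_{\rm s}-2\eta e+\frac{41}{20}\eta\nu-\frac Gn.$$

*Proof.* Both moves end with a fresh sweep. Afterwards $D=0$ and, whatever the new masks are, $e$ has expectation at most $Ws^2/(\chi K)\le\nu$. So each move changes $n\eta e+BD$ by at most $n\eta(\nu-e)$ in expectation.

Move 4 changes the loss by $-G$ in expectation. For move 3, Facts 1–3 and $Ln\eta\le\chi K/(10H)$ bound the expected change of the loss by

$$-n\eta\mathcal E_{\rm s}+\frac{Ln^2\eta^2}2\Big(\frac H{\chi K}\mathcal E_{\rm s}+\frac{\Xi s^2}{\chi K^2}\Big)\le-\frac{n\eta}2\mathcal E_{\rm s}+\frac{n\eta\nu}{20}.$$

Adding these bounds proves the claim. ∎

### A.4 Formal Proof

Let $Z=1+1/\tau+2/n\le4$. Lemmas 3 and 4 give

$$Z\,\mathbb E[\Phi^{r+1}-\Phi^r]\le-\frac\eta4\mathbb E\,\mathcal E(w^r,m^r)+\frac{25}4\eta\nu-\frac{\mathbb EG^r}n.$$

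The initial sweep gives $\mathbb E[\Phi^0-\Phi^R]\le\Delta+n\eta\nu$. Sum over $r<R$ and use $n\le R$. With $\hat G$ the search gain at the output,

$$\frac{\eta R}4\,\mathbb E\,\mathcal E(\hat w,\hat m)+\frac Rn\,\mathbb E\hat G\le4\Delta+\frac{41}4R\eta\nu.\tag{6}$$

Move 4 has probability $1/(Zn)$, so $\frac Rn\mathbb E\hat G=-ZV$. Substituting $\eta$ and $\nu$ proves (2), and the stated choice of $H$ gives (3).

That choice also ensures $R\eta\nu\le\Delta/20$. Dropping the first term of (6) then yields $\mathbb E\hat G\le5n\Delta/R$.

By Lemma 1, an iteration uses at most $1+1+32+32=66$ rounds in expectation. Initialization uses at most $16n\le16R$. The total is at most $82R$. ∎

## Appendix B: Proof of Theorem 2

### B.1 Notations and Facts

Fix integers $1\le q\le c\le g\le K$ and $J\ge2$. Put $\kappa=c/q$ and fix $\theta\in[1,\kappa]$. We first build a chain for a group of $g$ clients.

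**Masks.** Let $\Omega$ contain equally many copies of every pair $(A,I)$ with $A\subseteq I\subseteq[g]$, $|A|=q$ and $|I|=c$. Write $(A_i,I_i)$ for the pair of $i\in\Omega$. Put $\Omega_k=\{i:k\in I_i\}$ and $p=|\Omega_k|=|\Omega|c/g$. By adding copies, $p$ can be made arbitrarily large.

For $j\in[J]$ there are blocks $x_j\in\mathbb R^p$ and $y_j\in\mathbb R^\Omega$. All $g$ clients hold $x_j$, and the $c$ clients in $I_i$ hold $y_{j,i}$. We call the clients in $A_i$ *informed* about $i$.

**Fact 5 (Counting).** Client $k$ is informed about $p/\kappa$ indices, all in $\Omega_k$. Any other client is informed about a fraction $\frac{c-1}{g-1}\cdot\frac qc\le\frac qg$ of $\Omega_k$.

**Chain.** Let $\phi=\tanh$ and $\gamma=8/\phi'(3)$. Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,3/4]$ and $1$ on $[7/8,\infty)$. Put $b_{0,k}=1$ and

$$a_j=\frac1p\sum_i\phi(x_{j,i}),\qquad b_{j,k}=\frac1p\sum_{i\in\Omega_k}\phi(y_{j,i}),\qquad t_{j,k}=\frac\kappa p\sum_{i:\,k\in A_i}\theta\,\phi(y_{j,i}/\theta).$$

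Define the links and the client functions by

$$\ell_{j,k}=\psi(b_{j-1,k})(1+a_j)+\psi(a_j)(1+t_{j,k}),$$

$$\Psi_k=\frac1{2p}\sum_j\Big(\|x_j\|^2+\sum_{i\in\Omega_k}y_{j,i}^2\Big)-\gamma\sum_j\ell_{j,k},\qquad\Psi=\frac1g\sum_k\Psi_k.$$

We call $a_j$ and $b_{j,k}$ *gates*. A gate is *closed* if it is at most $3/4$. Link $j$ is *silent* for client $k$ if $b_{j-1,k}$ and $a_j$ are both closed, in which case its gradient vanishes.

**Fact 6 (Mean gradient).** Let $\operatorname{av}$ denote the average over the entries of a block. By counting,

$$\frac1g\sum_kb_{j,k}=\operatorname{av}\phi(y_j),\qquad t_j:=\frac1g\sum_kt_{j,k}=\operatorname{av}\theta\phi(y_j/\theta).$$

The normalized derivatives $\xi_{j,i}=p\,\partial\Psi/\partial x_{j,i}$ and $\zeta_{j,i}=|\Omega|\,\partial\Psi/\partial y_{j,i}$ are

$$\xi_{j,i}=x_{j,i}-\gamma\phi'(x_{j,i})\Big[\frac1g\sum_k\psi(b_{j-1,k})+\psi'(a_j)(1+t_j)\Big],$$

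$$\zeta_{j,i}=y_{j,i}-\gamma\psi(a_j)\phi'(y_{j,i}/\theta)-\gamma\phi'(y_{j,i})\frac{1+a_{j+1}}c\sum_{k\in I_i}\psi'(b_{j,k}).$$

The last term is absent for $j=J$.

### B.2 Key Lemmas

Dots denote derivatives along a line with direction $(\dot x,\dot y)$. For a fixed client $k$, put

$$X_j^2=\frac\theta p\|\dot x_j\|^2,\qquad Y_j^2=\frac\kappa{p\theta}\sum_{i\in\Omega_k}\dot y_{j,i}^2,\qquad Y_0=0.$$

**Lemma 5 (Smoothness and gap).** *There are universal constants $C_0,C_1$ such that $|\ddot\Psi_k|\le C_0\sum_j(X_j^2+Y_j^2)$ and $\Psi(0)-\inf\Psi\le C_1J$. If $\kappa=1$, each $(\gamma\dot\ell_{j,k})^2$ satisfies the same bound as $|\ddot\Psi_k|$.*

*Proof.* Since $|\phi|,|\phi'|,|\phi''|\le1$ and $1\le\theta\le\kappa$, Jensen's inequality gives

$$\dot a_j^2,\ |\ddot a_j|\le X_j^2/\theta,\qquad\dot b_{j,k}^2,\ |\ddot b_{j,k}|\le Y_j^2,$$

$$|t_{j,k}|\le\theta,\qquad\dot t_{j,k}^2\le\theta Y_j^2,\qquad|\ddot t_{j,k}|\le Y_j^2.$$

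The second derivative of $\psi(a_j)(1+t_{j,k})$ is

$$(\psi''\dot a_j^2+\psi'\ddot a_j)(1+t_{j,k})+2\psi'\dot a_j\dot t_{j,k}+\psi\,\ddot t_{j,k}.$$

The factors of $\theta$ cancel, so this is $\mathcal O(X_j^2+Y_j^2)$. Likewise, the second derivative of $\psi(b_{j-1,k})(1+a_j)$ is $\mathcal O(Y_{j-1}^2+X_j^2)$. The quadratic part contributes at most $\sum_j(X_j^2+Y_j^2)$. This proves the first bound. If $\kappa=1$, then $\theta=1$ and $|\dot\ell_{j,k}|=\mathcal O(Y_{j-1}+X_j+Y_j)$.

For the gap, $\Psi(0)\le0$ and

$$\Psi\ge\sum_j\big(\tfrac12\operatorname{av}y_j^2-\gamma\operatorname{av}|y_j|-3\gamma\big)\ge-(3\gamma+\gamma^2/2)J.\qquad∎$$

**Lemma 6 (Large gradient before the end).** *If $a_J$ is closed, then $\sum_j(\operatorname{av}\xi_j^2+\operatorname{av}\zeta_j^2)>1/100$.*

*Proof.* Suppose the sum is at most $1/100$. Fact 6 gives $\zeta_{j,i}\le y_{j,i}$. Hence $\theta\phi(y_{j,i}/\theta)\ge-|\zeta_{j,i}|$, and so $1+t_j\ge0$.

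By the choice of $\gamma$, we have $u-\frac\gamma2\phi'(u)\le-1$ for all $u\le3$. Suppose that, at each entry $u$ of some block, the normalized derivative is at most $u-\frac\gamma2\phi'(u)$. Then at most $1\%$ of the entries satisfy $u\le3$. As $\phi(3)>0.99$, the average of $\phi$ over that block is at least $0.97$.

We show by induction that $\frac1g\sum_k\psi(b_{j-1,k})\ge1/2$ and $a_j\ge0.97$ for every $j$. The first inequality holds for $j=1$. Whenever it holds for $j$, the preceding paragraph applies to $x_j$ and gives $a_j\ge0.97$.

Then $\psi(a_j)=1$. Since $\phi'(u/\theta)\ge\phi'(u)$, the same paragraph applies to $y_j$ and gives $\frac1g\sum_kb_{j,k}\ge0.97$. By Markov's inequality for $1-b_{j,k}$, at least $76\%$ of the clients have $b_{j,k}\ge7/8$. This proves the first inequality for $j+1$.

Thus $a_J\ge0.97$, a contradiction. ∎

### B.3 Formal Proof

**Upper bound.** Fact 4 and the condition on $\epsilon$ give $n\le2K/S=\mathcal O(T_\omega)$ when $\chi=1$. Apply (3) with static masks and $R$ a large constant multiple of $T_\omega$.

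**Scaling the chain.** Form $M=\lfloor K/g\rfloor\ge K/(2g)$ groups, each with its own coordinates. Each remaining client gets zero loss and $2Jp$ private coordinates, so all masks have the same size. Start at $w^0=0$ and put

$$\mu=\min\Big\{\frac{g\omega_g}\theta,\ q\omega_c\theta\Big\},\qquad U=\frac{800C_0K\epsilon^2}{L\mu},\qquad J=\Big\lfloor\frac\Delta{C_1U}\Big\rfloor.$$

In each group set $F_k=U\Psi_k$. The chain variables are obtained from the model coordinates $w^x_{j,i}$ and $w^y_{j,i}$ by

$$x_{j,i}=\pm\sqrt{\frac{Lp}{C_0U\theta}}\,w^x_{j,i},\qquad y_{j,i}=\pm\sqrt{\frac{Lp\theta}{C_0U\kappa}}\,w^y_{j,i}.$$

All signs are independent, uniform and hidden from the algorithm. By Lemma 5, each $F_k$ is $L$-smooth and the gap is at most $UC_1J\le\Delta$.

A group adds $(gU/K)\Psi$ to $f_m$. By the chain rule, its contribution to $\mathcal E$ is

$$\frac{gLU}{C_0K^2}\sum_j\Big(\frac{g\omega_g}\theta\operatorname{av}\xi_j^2+q\omega_c\theta\operatorname{av}\zeta_j^2\Big).$$

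Lemma 6 therefore shows that

$$\text{a group with }a_J\text{ closed contributes at least }8g\epsilon^2/K.\tag{7}$$

**Choosing the parameters.** We use one instance for each term of (4). Write $h_c=\min\{c\,\omega_c,\sqrt{\Lambda\omega_c}\}$, and note that $h_c\ge\omega_c$.

The condition on $\omega_1$ implies that $\Lambda=g_*\omega_{g_*}$ for some $g_*\ge2$, and that $h_1\le2\max_{c\ge2}h_c$. For $c>g_*$ we have $h_c\le\Lambda/\sqrt c\le\Lambda/\sqrt{g_*}=h_{g_*}$. So some $c_*\in[2,g_*]$ has $h_{c_*}\ge h/2$.

- *Case A.* Take $g=g_*$, $c=c_*$, $q=1$ and $\theta=\min\{c,\sqrt{\Lambda/\omega_c}\}$. Then $\mu=h_c\ge h/2$.
- *Case B.* Take $g=c=g_*$, $q=\lfloor g/2\rfloor$ and $\theta=1$. Then $\mu\ge\Lambda/3$.
- *Case C.* Take $g=c=q$ with $g\omega_g^2=\Xi$, and $\theta=1$. Then $\mu=\sqrt{g\Xi}$.

In each case $\mu\ge\sqrt\Xi/3$. For small enough $c_0$, it follows that $J\ge2$ and $J-1=\Omega(\mu L\Delta/(K\epsilon^2))$.

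Let $F_k^{(j)}$ be $F_k$ with the links after $j$ deleted and the whole quadratic part kept. The quadratic part does not depend on the signs. We now define the oracle, together with an *ideal run* in which the signs are revealed gradually.

**Ideal run in Cases A and B.** The oracle is exact. Each group has a stage $j$, initially $1$, and a set $\mathcal W$ of visited clients, initially empty. The public signs are those of $x_1,\dots,x_j$, those of $y_1,\dots,y_{j-1}$, and those of the $y_{j,i}$ with $A_i\cap\mathcal W\ne\emptyset$.

A selected client $k$ also learns the signs of the $y_{j,i}$ with $k\in A_i$. It is answered with $\nabla F_k^{(j)}$, which depends only on signs it knows. After the round, the selected clients of the group join $\mathcal W$. If now $|\mathcal W|\ge g/(8q)$ and $j<J$, the stage increases by one and $\mathcal W$ is emptied.

An ideal answer is correct if the gates $b_{j',k}$ for $j\le j'<J$ and $a_{j'}$ for $j'>j$ are closed. Call these the *presumed* gates. Since $\kappa\ge2$, Fact 5 shows that for $j<J$ the querying client knows at most a fraction

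$$\frac1\kappa+\frac{|\mathcal W|q}g\le\frac58$$

of the signs in $b_{j,k}$. It knows none of the signs in the other presumed gates.

**Ideal run in Case C.** Put $\pi=\min\{1,LU/\sigma^2\}$, with $\pi=1$ if $\sigma=0$. At a query point, let $\iota\ge1$ be the last link that is not silent. The oracle draws $\rho\sim\mathrm{Bernoulli}(\pi)$ and returns

$$\nabla F_k^{(\iota-1)}+\frac\rho\pi\big(\nabla F_k^{(\iota)}-\nabla F_k^{(\iota-1)}\big).$$

This is unbiased. By Lemma 5 the difference has squared norm at most $LU$, so the variance is at most $(1-\pi)LU/\pi\le\sigma^2$.

For the ideal run, order all calls sequentially. In each group, the signs of the first $j$ pairs of blocks are public, where initially $j=0$. The presumed gates are those of the later blocks, and we compute $\iota$ as if they were closed. Then $\iota\le j+1$, and $\iota$ depends only on public signs. If $\rho=1$ and $j<J$, we reveal the next pair of blocks before answering. Every ideal answer then depends only on public signs.

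**Bounding the progress.** Define the horizon

$$T_0=\frac{Mg(J-1)}{80S}\ \text{ in Case A},\qquad T_0=\frac{J-1}2\ \text{ in Case B},\qquad T_0=\frac{MJ}{10\pi SN}\ \text{ in Case C}.$$

Stop the algorithm after $\lfloor T_0\rfloor$ rounds, with output $0$ if it has not finished. Call a group *exposed* if the ideal run has revealed the signs of its block $x_J$.

- In Case A, exposing a group takes at least $(J-1)g/8$ selections, and there are at most $ST_0$ selections in total.
- In Case B, exposing a group takes at least $J-1>T_0$ rounds.
- In Case C, exposing a group takes $J$ calls with $\rho=1$, and the expected number of such calls is at most $\pi SNT_0$.

In every case, the expected number of exposed groups is at most $M/10$.

**Coupling the two runs.** Fix the algorithm's randomness and the oracle's coins. In the ideal run, a query is determined by the signs known to the querying client, and so is the choice of which signs were revealed to it. Conditionally on these signs, all other signs remain independent and uniform.

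Because $\phi$ is odd, a presumed gate is the sum of a known part, at most $5/8$, and a centered part of variance at most $1/p$. By Chebyshev's inequality, it fails to be closed with probability at most $64/p$. The same holds for $a_J$ at the output of an unexposed group.

There are at most $2JSNT_0+M$ such events, and this number does not depend on $p$. Choose $p$ so large that their union has probability at most $1/20$. Outside the union, induction over the calls shows that the real and ideal runs agree, and every unexposed group has $a_J$ closed at the output.

**Putting together.** Suppose the algorithm uses at most $T_0/10$ expected rounds for every choice of signs. By Markov's inequality, stopping it changes its output with probability at most $1/10$. Hence the expected number of groups with $a_J$ closed at its true output is at least

$$M\Big(1-\frac1{10}-\frac1{20}-\frac1{10}\Big)\ge\frac M2\ge\frac K{4g}.$$

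By (7), $\mathbb E\,\mathcal E\ge2\epsilon^2$ on average over the signs, and therefore for some fixed choice of signs. So accuracy $\epsilon^2$ requires more than $T_0/10$ expected rounds on some instance.

Now use $Mg\ge K/2$, $1/\pi\ge\sigma^2/(LU)$ and the bounds on $\mu$. In Cases A, B and C respectively, $T_0$ is at least a universal constant times

$$\frac hS\cdot\frac{L\Delta}{\epsilon^2},\qquad\frac\Lambda K\cdot\frac{L\Delta}{\epsilon^2},\qquad\frac{\Xi\,L\Delta\sigma^2}{KSN\epsilon^4}.$$

The largest of these is at least $T_\omega/3$. Choosing the corresponding case proves the theorem. ∎
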